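# A Short Proof of the Disagreement Bound for Hoeffding Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Domingos and Hulten showed that a Hoeffding tree that errs at each node with probability at most $\delta$ has expected disagreement at most $\delta/p$ with the asymptotic batch tree, where $p$ is the leaf probability. This paper proves their theorem with one chain of inequalities, by summing over nodes instead of examples. The proof needs no depth distribution and evaluates no series. It also covers trees whose leaf probability varies with the level. Both proofs start from the per-node error rate. We derive that rate in full for a modified split threshold, and show that it cannot be derived from the original one.

**Categories and Subject Descriptors**

I.2.6 [**Artificial Intelligence**]: Learning; G.3 [**Probability and Statistics**]

**General Terms**

Decision trees, data streams, disagreement bounds

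## 1. INTRODUCTION

A learner that grows a decision tree from a stream must commit to each test after seeing finitely many examples. Some of its commitments will be wrong, and a large tree may well contain a mistake somewhere. A single example, however, meets only the nodes on one path. Mistakes that are rare at each node should therefore affect few examples, even if the tree is very large.

Domingos and Hulten [3] made this precise with their $\delta/p$ theorem. Their proof bounds the risk to one example in terms of its depth, groups the examples by depth, finds the distribution of the depth, and computes its mean by a double series.

This paper shows that the depth calculation can be avoided. Weight each node of the batch tree by the probability that an example visits it. Each node then contributes at most $\delta$ times its weight to the expected disagreement. The leaves hold a fraction $p$ of all the weight, and together they weigh at most one. The theorem follows.

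One premise needs care. In [3], $\delta$ is specified as the error probability at a node, and the proof uses it as such. We prove the theorem from that same premise. The discussion preceding the theorem in [3] also asserts that a particular split threshold achieves this probability, a step known to be invalid [1, 8, 10]. Read as an unconditional claim about that threshold, the theorem is false, and we do not claim it in that form.

Section 2 contains the theorem and its whole proof. The next two sections concern only the premise: Section 3 gives a threshold that achieves it, and Section 4 gives counterexamples for the original threshold. Related and future work come last.

## 2. THE DISAGREEMENT BOUND

Examples $(\mathbf{x},y)$, with attribute vector $\mathbf{x}$ and class $y$, are drawn independently from a distribution $P$. A decision tree sends $\mathbf{x}$ from the root along the branches selected by its tests, and a leaf predicts a class. Two nodes *agree* if they are internal nodes with the same test or leaves with the same class. Two paths agree if they have the same length and agree node by node.

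DEFINITION 1 ([3]). *The* intensional disagreement $\Delta_i(T,T')$ *of two trees is the probability, over $\mathbf{x}$ drawn from $P$, that the paths of $\mathbf{x}$ in $T$ and $T'$ do not agree.*

Let $G$ be a measure of split quality, such as information gain. The *asymptotic batch tree* $DT_*$ is grown greedily from the exact values of $G$ under $P$. The Hoeffding tree algorithm, summarized in Table 1, uses estimates $\overline{G}$ instead. Its limit on an infinite stream is the random tree $HT_\delta$. (A leaf whose label never settles agrees with no node.)

**Table 1: The algorithm of [3], with threshold sequence $\epsilon_n$.**

> Begin with one leaf. For each example in the stream:
>
> 1. Route it to a leaf, and update that leaf's counts and majority label. Let $n$ be the number of examples the leaf has received.
> 2. Rank the candidates by $\overline{G}$. These are the attributes not tested above the leaf, together with a null attribute $X_\emptyset$ that stands for not splitting.
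> 3. If the leaf has seen at least two classes, and the top candidate is not $X_\emptyset$ and leads the next by more than $\epsilon_n$, split on it. The new leaves start with empty counts.

The *weight* $w(u)$ of a node $u$ of $DT_*$ is the probability that an example visits $u$. Nodes of weight zero are ignored, and the tree may be infinite. The proof in [3] has two premises.

**Node guarantee.** For each node $u$ of $DT_*$, given that $HT_\delta$ agrees with $DT_*$ at all proper ancestors of $u$, it disagrees at $u$ with probability at most $\delta$. This is the inequality applied in Equation 2 of [3].

**Leaf probability.** An example that reaches any given level of $DT_*$ is at a leaf there with probability $p>0$.

THEOREM 1 (Domingos and Hulten). *If $HT_\delta$ satisfies the node guarantee and $DT_*$ has leaf probability $p$, then $E[\Delta_i(HT_\delta,DT_*)]\le\delta/p$, where the expectation is over the training stream.*

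*Proof.* Call a node $u$ of $DT_*$ a *first error* if the trees agree at its proper ancestors but not at $u$. By the node guarantee, this has probability at most $\delta$. An example whose two paths disagree visits a first error, so $\Delta_i$ is at most the total weight of the first errors. Taking expectations,

$$
E[\Delta_i(HT_\delta,DT_*)]\;\le\;\delta\sum_{u}w(u)\;=\;\frac{\delta}{p}\sum_{u\text{ a leaf}}w(u)\;\le\;\frac{\delta}{p}. \tag{1}
$$

The equality holds because the leaves carry a fraction $p$ of the weight on each level. The last inequality holds because an example visits at most one leaf. □

As in [3], the same bound holds for the probability that the trees predict different classes, since different predictions require disagreeing paths.

The proof uses only the leaves' share of the *total* weight, so we may take $p$ to be this share, which we call the *pooled* leaf probability. This is useful because exact constancy across levels is degenerate: on the root's level, the leaf probability is either 0 or 1. The pooled value is defined for every finite tree, and equals $1/L$, where $L=\sum_u w(u)$ is the mean number of nodes on a path. For instance, if paths average 20 nodes and the node guarantee holds with $\delta=10^{-4}$, the expected disagreement is at most 0.2%, whatever the size or shape of the tree.

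## 3. ACHIEVING THE NODE GUARANTEE

We now obtain the node guarantee by a standard confidence-interval argument. As in the pseudo-code of [3], let there be $d$ discrete attributes with at most $v$ values each, and $c$ classes. Let $0<\delta<1$.

**Split measure.** At a node, each attribute has a $v\times c$ table of joint probabilities of its value and the class. Let $G$ be a continuous function $g$ of this table, and let $\overline{G}$ be the same function of the observed frequencies. The null attribute scores zero. This covers information gain, reduction in the Gini index, and the average of any score of the value and the class.

**Batch tree.** A node of $DT_*$ is a leaf, labeled with its most probable class, if only one class has positive probability there or no candidate has $G>0$. Otherwise it tests the best attribute. We assume the class or attribute so chosen is unique, so that $DT_*$ is well defined.

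**Threshold.** Let $\omega(\eta)$ be the largest difference in $g$ between two probability tables whose corresponding entries differ by at most $\eta$. Set

$$
\eta_n=\sqrt{\frac{\ln\big(2dvc\,n(n+1)/\delta\big)}{2n}},\qquad \epsilon_n=2\,\omega(\eta_n). \tag{2}
$$

Since $g$ is uniformly continuous, $\epsilon_n\to0$.

PROPOSITION 1. *With the threshold in Equation 2, the algorithm in Table 1 satisfies the node guarantee.*

*Proof.* Fix $u$, and condition on the algorithm making the same splits as $DT_*$ at all proper ancestors of $u$. Whether it has done so by time $t$ depends only on the first $t$ examples. The later examples that pass the tests leading to $u$ therefore form an infinite independent sample from $P(\cdot\mid u)$. Compute all $d$ frequency tables along this whole sample, whether or not $u$ is split.

Hoeffding's inequality [5] says that the mean of $n$ independent variables in $[0,1]$ is more than $\eta$ from its expectation with probability at most $2e^{-2n\eta^2}$. A given entry is thus off by more than $\eta_n$ at sample size $n$ with probability at most $\delta/(dvc\,n(n+1))$. There are $dvc$ entries, and $\sum_{n\ge1}1/(n(n+1))=1$. So with probability at least $1-\delta$, every entry is within $\eta_n$ of its true value for every $n$. Assume this event. Then $|\overline{G}-G|\le\epsilon_n/2$ for every candidate and every $n$, and the class frequencies converge to their true values.

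Suppose the algorithm splits $u$ on $X$. The observed lead of $X$ over each other candidate, including $X_\emptyset$, exceeds $\epsilon_n$, so its true lead is positive. Two classes have appeared, and almost surely both have positive probability. Hence $DT_*$ also tests $X$ at $u$.

Suppose the algorithm never splits $u$. If $u$ were internal in $DT_*$, its attribute would have a true lead $\gamma>0$. For large $n$, two classes would have appeared and the observed lead would be at least $\gamma-\epsilon_n>\epsilon_n$, forcing a split. So $u$ is a leaf of $DT_*$, and the majority label eventually settles on its class. □

With this threshold, the $\delta/p$ bound holds without assuming the node guarantee. Nor does it need the assumptions of [3] that $\overline{G}$ is an average and that only the top two candidates matter.

## 4. THE ORIGINAL THRESHOLD

The threshold in [3] is $\epsilon_n=K/\sqrt{n}$, where $K=R\sqrt{\ln(1/\delta)/2}$ and $R$ is the range of the measure. Two examples show that using this threshold is no substitute for the node guarantee. They work for every constant $K$.

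Both use the law of the iterated logarithm [4]: if $S_n$ is the sum of the first $n$ terms of an i.i.d. sequence with mean zero and variance $0<\sigma^2<\infty$, then almost surely $\limsup S_n/\sqrt{2\sigma^2n\ln\ln n}=1$. In particular, $\limsup S_n/\sqrt n=\infty$.

### 4.1 An averaged measure

Take one binary attribute $X$. Let $(X,y)$ equal $(0,0)$, $(1,0)$ and $(1,1)$ with probabilities $\frac12$, $\frac14+\theta$ and $\frac14-\theta$. Let $G(X)$ be the mean of $I[y=X]-I[y=0]$, where $I$ is the indicator function. This is the accuracy gained by predicting $X$ instead of the most probable class. Here $\overline{G}$ is an average and there are only two candidates, as [3] assumes. For $\theta>0$ we have $G(X)=-2\theta<0$, so $DT_*$ is a single leaf and $p=1$.

At $\theta=0$, $n\overline{G}(X)$ is a random walk with mean zero, so the root is split almost surely. Given $\delta<1$, choose $N$ so that it is split within $N$ examples with probability greater than $\delta$. This probability is a polynomial in $\theta$, so it still exceeds $\delta$ for small $\theta>0$. A split at the root then makes $\Delta_i=1$, and hence $E[\Delta_i]>\delta=\delta/p$.

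### 4.2 Information gain

Let $y=X_1\wedge X_2$, where $(X_1,X_2)$ equals $00$, $11$, $10$ and $01$ with probabilities $\frac14$, $\frac14$, $\frac14-\theta$ and $\frac14+\theta$. If $s,t_1,t_2$ are the true or observed frequencies of $11,10,01$, the corresponding entropy of $y$ given $X_j$ is $f(s,t_j)$, where

$$
f(s,t)=(s+t)\log_2(s+t)-s\log_2 s-t\log_2 t,\qquad \frac{\partial f}{\partial t}=\log_2\Big(1+\frac st\Big).
$$

For small $\theta>0$ the unique best root is therefore $X_1$. Paths have at most three nodes, so the pooled leaf probability is at least $\frac13$.

At $\theta=0$ the observed frequencies tend to $\frac14$ almost surely, and the mean value theorem gives $\overline{G}(X_1)-\overline{G}(X_2)=(1+o(1))(t_2-t_1)$. Gains are nonnegative, so $X_\emptyset$ does not affect the lead. Since $n(t_2-t_1)$ is a random walk with mean zero, the root is split almost surely, and by symmetry it is split on $X_2$ with probability $\frac12$. By the same polynomial argument as before, it is split on $X_2$ with probability above $0.4$ for small $\theta>0$. Thus for every $\delta\le0.1$ there is a distribution with $E[\Delta_i]>0.4>3\delta\ge\delta/p$.

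## 5. RELATED WORK

Theorem 1 is due to Domingos and Hulten [3], as is the idea of looking at the first node where two paths differ. Theirs is the only earlier proof of the $\delta/p$ bound that we know of. Later treatments, such as that of Manapragada, Webb and Salehi [6], quote the result. Our proof keeps the first-difference idea and one use of linearity of expectation. It removes the truncation of two paths to a common length, the partition of examples by depth, the geometric law of the depth, and the summation of $\sum_i i(1-p)^{i-1}$ (Equations 2–5 of [3]). Quoting the mean of a geometric distribution would remove only the last of these.

The devices we use instead are elementary and well known. That node weights sum to the mean path length is a standard fact about trees with probabilities. Comparing the number of visits with the number of stops is the argument behind Wald's identity [11]. Neither is needed as a lemma.

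The closest later result is that of De Rosa and Cesa-Bianchi [2]. For their own algorithm, they bound the probability that a random example passes through a suboptimal split, dividing the confidence parameter among depths, times and candidate splits. Their union bound over levels is a near relative of the first step in Equation 1, but their statement does not involve $p$. Proposition 1 uses the same division of confidence, which also appears in Maron and Moore's races [7]. We claim no novelty for that method.

Rutkowski et al. [10] and Matuszyk et al. [8] observed that Hoeffding's inequality does not apply directly to the usual split measures. Amoukou, Mishra and Veloso [1] pointed out that data-dependent stopping can drive the probability of a wrong split to one, and proposed sequentially valid tests. Section 4 gives explicit instances of this failure, using the classical iterated-logarithm objection to optional stopping (see Robbins [9]).

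## 6. FUTURE WORK

The threshold in Equation 2 was chosen for ease of proof and is conservative. Sharper sequential tests, such as those in [1], might be adapted to compare attributes with one another and so achieve the node guarantee with fewer examples. The proof of Theorem 1 also allows a separate error rate $\delta_u$ at each node, giving the bound $\sum_u\delta_u w(u)$. It would be useful to choose these rates to minimize learning time.

## 7. CONCLUSION

This paper proved the $\delta/p$ bound by charging each disagreement to a node of the batch tree and comparing the weight of all nodes with the weight of the leaves. The proof has the same premises and conclusion as the original, and extends unchanged to the pooled leaf probability. Its statistical premise holds for a modified split threshold and can fail for the original one.
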